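\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\bR{{\mathbf R}}
\def\bE{{\mathbf E}}
\def\bF{{\mathbf F}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\Z{{\cal Z}}
\def\T{{\cal T}}
\def\cB{{\cal B}}
\def\cC{{\cal C}}
\def\Tr{{\mathrm{Tr}}}
\def\Id{{\mathrm{Id}}}
\def\dist{{\mathrm{dist}}}
\def\lec{\le_{\rm c}}
\def\gec{\ge_{\rm c}}
\def\qed{\hfill$\square$\par\smallskip}

\title{On Convex Problems That Are Well Structured Only as Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski introduced conic representations of monotone vector fields and showed that a representation of a smooth convex function yields one of its gradient field. We prove that the converse fails by an exponential margin, even approximately. We construct an explicit strongly convex function $f$ on $[-1,1]^n$, with range and condition number polynomial in $n$, such that $\nabla f$ has an exact second order cone representation of polynomial size, while every semidefinite representation of a function within $1/4$ of $f$ has size at least $2^{n^{1/50}}$. The result is unconditional. Thus the calculus of monotone fields enlarges the scope of conic solvers within convex minimization itself: it gives compact, composable formulations of objectives which have no compact extended formulation.
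\end{abstract}

\section{Introduction}
A conic solver accepts a convex problem only after its ingredients have been described by linear, second order cone or semidefinite constraints. The calculus producing such descriptions \cite{BN} is the basis of disciplined convex programming \cite{GBY}. Juditsky and Nemirovski \cite{JN} extended it in two directions. They defined conic representations of convex-concave functions, since implemented in \cite{SLB}, and conic representations of monotone vector fields. A variational inequality (VI) with a representable field reduces to a conic constraint. Moreover, representable fields can be added, restricted and composed with affine maps, so that a field represented once can be used in any model.

The purpose of \cite{JN} was to reach problems other than minimization. However, a smooth convex minimization problem is itself a VI, and so it acquires two notions of good structure: one can represent the objective $f$, or one can represent the field $\nabla f$. The first implies the second at almost no cost in size \cite[Section 4.3.1]{JN}. Can a representation also be {\sl integrated}? If so, the new formalism would add nothing to convex minimization, and it would inherit all lower bounds on extended formulations. The only gap between the two notions known to us is an arithmetic one. The field $-1/x$ on a positive segment is semidefinite representable, while $-\ln x$ is not even semialgebraic. This gap disappears once a tiny error is allowed, because the logarithm has very small semidefinite approximations \cite{FSP}.

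Our goal is to show that the true gap is exponential and survives approximation. Theorem \ref{main} exhibits a function $f$ whose gradient field has a second order cone representation of polynomial size, although no function close to $f$ has a semidefinite representation of size below $2^{n^{1/50}}$. To the best of our knowledge, no superpolynomial separation of this kind was known.

The mechanism is as follows. By the factorization principle \cite{Yan,GPT}, representing $f$ amounts to factoring its Bregman distance $D_f(x,y)$. Representing $\nabla f$ turns out to require only a factorization of $D_f(x,y)+D_f(y,x)$. Our $f$ is a large multiple of a smoothed $\ell_1$-norm, perturbed by small dips around the words of a Reed--Solomon code. The Bregman distance of the $\ell_1$-norm charges nothing for erasing a coordinate of a sign vector. A factorization of $D_f$ therefore has to tell a partially erased codeword from a point far from the code, and small semidefinite programs cannot do this. The symmetrized distance does charge for erasures, and to factor it one can round and run an algebraic decoder. The situation recalls the exponential gap between hazard-free and ordinary circuits \cite{IKL}.

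The upper bound uses ideas of Karchmer and Wigderson \cite{KW}, Hrube\v{s} \cite{Hru}, and Goldwasser, Kalai and Rothblum \cite{GKR}. The lower bound belongs to the line of work started by Lee, Raghavendra and Steurer \cite{LRS}. Exponential bounds on semidefinite formulations were recently obtained for matchings \cite{OAI}, for constraint satisfaction \cite{KL}, and from bounded independence \cite{BI}. We claim no priority for the principle that bounded independence defeats small semidefinite programs; we need a version of it for erasures, which we prove in full. Other ways around extension complexity are to simulate an algorithm by a linear program \cite{ABTW} and to take differences of linear programs \cite{HL}. Unlike a representation of $\nabla f$, these do not give a convex building block to which further terms and constraints can be added.

Section \ref{sec:cert} develops a calculus of inequalities that leads to representations of fields. Section \ref{sec:sep} contains the construction and the main result. Verifications are collected in the appendices.

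\section{Preliminaries}
Throughout, $\X=[-1,1]^n$, $\Omega=\{-1,1\}^n$, $\dist$ is the Hamming distance on $\Omega$, $\|\cdot\|$ is the Euclidean norm, and $s_+=\max[s,0]$. The dimension $n$ is assumed large, ``polynomial'' means $n^{O(1)}$, and all implied constants are absolute. A function $\Omega\to\{0,1\}$ is {\sl in NC} if it is computed by a circuit with gates of fan-in two, polynomial size, and depth $(\log n)^{O(1)}$. For differentiable $f$ we set
$$D_f(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y).$$

\noindent$\bullet$ A {\sl semidefinite representation of order $r$} of a set $\Z$ is a description
$$\Z=\{z:\exists u:\ {\cal A}(z,u)\succeq0,\ {\cal L}(z,u)=0\}$$
with affine ${\cal A},{\cal L}$, the values of ${\cal A}$ being symmetric $r\times r$ matrices. If ${\cal A}$ is block-diagonal with $2\times2$ blocks, we speak of a {\sl second order cone representation}, since the $2\times2$ semidefinite cone is a copy of the 3D Lorentz cone. Its {\sl size} is the total number of variables, equations and blocks. As usual in extension complexity, coefficients are arbitrary reals.

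\noindent$\bullet$ A {\sl factorization of order $r$} of an array $M(a,b)$ is an identity $M(a,b)=\Tr(P_aQ_b)$ with positive semidefinite $r\times r$ matrices $P_a,Q_b$. We use the following standard fact \cite{GPT}.
\begin{quote}
{\bf (F)} If $\Z$ has a semidefinite representation of order $r$, $z_a\in\Z$, and the affine functions $\lambda_b$ are nonnegative on $\Z$, then the array $\lambda_b(z_a)$ has a factorization of order $r+1$.
\end{quote}
Indeed, after passing to the affine hull of the feasible set and to the smallest face of the cone containing its image, the representation is strictly feasible. Conic duality then gives $\lambda_b(z)=\Tr({\cal A}(z,u)Q)+\tau$ on this hull, with $Q\succeq0$ and $\tau\ge0$ depending only on $b$.

\noindent$\bullet$ Let $F:\X\to\bR^n$ be continuous and monotone. Following \cite[Section 4.2]{JN}, a {\sl representation of $(F,\X)$} is a representation of a set $\T$ of triples $(t,g,x)\in\bR\times\bR^n\times\X$ such that
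\begin{itemize}
\item[(a)] every $(t,g,x)\in\T$ satisfies $t-g^Ty\ge F(y)^T(x-y)$ for all $y\in\X$;
\item[(b)] $\T$ is stable under increasing $t$ and contains $(F(x)^Tx,F(x),x)$ for all $x\in\X$.
\end{itemize}
Condition (a) says that $\T$ lies in the epigraph of the Fitzpatrick function \cite{Fitz}. Representations of sums of fields, and of restrictions to representable sets, are obtained by adjoining the representations of the operands \cite[Section 4.3.2]{JN}. Given a representation of a field on a convex compact set, and an essentially strictly feasible representation of this set, one can write down a feasible conic constraint of comparable size, every solution of which yields an exact solution to the VI \cite[Proposition 4.1]{JN}.

\section{Certified inequalities}\label{sec:cert}
\subsection{Definition}
A {\sl kernel} is a real function of two arguments $x,y$. A {\sl difference} is a kernel of the form $\phi(x)-\psi(y)$, and we abbreviate $\delta g=g(x)-g(y)$. A kernel is {\sl elementary} if it has the form
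$$\alpha(x)\beta(y)\,[\phi(x)-\psi(y)]^2,\qquad\alpha\ge0,\ \beta\ge0.$$
No regularity or computability is required of $\alpha,\beta,\phi,\psi$. We write $P\lec Q$, and call this inequality {\sl certified}, if $Q-P$ is a sum of polynomially many elementary kernels. Certificates of this form were used by Scheiderer \cite{Sch} to represent convex sets; here we keep track of their length.

\subsection{Main observation}
\begin{proposition}\label{fact}
Let $F:\X\to\bR^n$ be continuous and monotone, and let
$$S_F(x,y)=[F(x)-F(y)]^T(x-y).$$
If $S_F\gec0$, then $(F,\X)$ has a second order cone representation of polynomial size. If $(F,\X)$ has a semidefinite representation of order $r$, then $S_F$ has a factorization of order $r+1$.
\end{proposition}
{\bf Proof.} An elementary kernel equals $\Tr(P(x)Q(y))$ with
$$P=\alpha\,[\phi;1][\phi;1]^T\succeq0,\qquad Q=\beta\,[1;-\psi][1;-\psi]^T\succeq0.$$
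Thus $S_F=\sum_{j\le M}\Tr(P_j(x)Q_j(y))$ with polynomial $M$. Let $\T$ consist of the triples $(t,g,x)$, $x\in\X$, for which there exist $\tau\ge0$ and $2\times2$ matrices $U_j\succeq0$ with
\begin{equation}\label{rep}
t-g^Ty-F(y)^T(x-y)=\tau+\sum_{j\le M}\Tr(U_jQ_j(y))\qquad\forall y\in\X.
\end{equation}
This is a system of linear equations in $O(M+n)$ variables, so $O(M+n)$ of the equations imply the rest. The right hand side is nonnegative, which gives (a). For $(t,g,x)=(F(x)^Tx,F(x),x)$ the left hand side is $S_F(x,y)$, so that $\tau=0$, $U_j=P_j(x)$ solve (\ref{rep}); and $t$ can be increased together with $\tau$. This gives (b).

For the second claim, apply (F) to the points listed in (b) and the affine inequalities listed in (a). \qed

\subsection{Calculus of certified inequalities}\label{calc}
The claims of this subsection are verified in Appendix \ref{appA}.

\subsubsection{Calculus rules}
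\begin{enumerate}
\item[R1.] [Sums and weights] Certified inequalities can be added, their lengths adding up, and can be multiplied by $\alpha(x)\beta(y)$ with $\alpha,\beta\ge0$. In particular, an inequality can be certified separately on the rectangles $A\times B$ of a partition of polynomial cardinality. Further, $\alpha(x)\beta(y)\gec0$. If $\psi$ takes polynomially many values, then every nonnegative function of $(\psi(x),\psi(y))$ is $\gec0$.
\item[R2.] [Quadratic forms] A positive semidefinite quadratic form of polynomially many differences is $\gec0$. Thus the Cauchy inequality can be used for differences.
\item[R3.] [Positive part] $(\delta(g_+))^2\lec(\delta g)^2$.
\item[R4.] [Products] If $|g|,|h|\le1$, then $(\delta(gh))^2\lec4(\delta g)^2+4(\delta h)^2$.
\end{enumerate}

\subsubsection{Raw materials}
\begin{enumerate}
\item[M1.] [Smoothed absolute value] For $\eta>0$, let $h(s)=|s|$ when $|s|\ge\eta$, and $h(s)=(s^2+\eta^2)/(2\eta)$ otherwise. Then $D_h\gec0$.
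\item[M2.] [Parallel computation] If $\Phi$ is in NC, then $(\delta\Phi)^2\lec2\,\dist$ on $\Omega\times\Omega$.
\item[M3.] [Rounding] Call coordinate $i$ of $x\in\X$ {\sl active} if $|x_i|<1/2$. Call $s\in\Omega$ a {\sl rounding} of $x$ if $s_i=\mathrm{sign}\,x_i$ for all inactive $i$. Let $\theta\le n$ be a positive integer, and let every point of a set $A\subset\X$ have at most $5\theta$ active coordinates. Let $\chi:A\to\{0,1\}$ and $\Phi$ in NC be such that $\chi(x)=\Phi(s)$ for all $x\in A$ and all roundings $s$ of $x$. Then
$$(\delta\chi)^2\lec288\,\theta^2\|x-y\|^2\quad\hbox{on }A\times A.$$
\end{enumerate}

\section{A well-structured field with an ill-structured potential}\label{sec:sep}
\subsection{The construction}
\paragraph{The code.} For a large integer $k$, let $m=2^{k-2}$ and $n=4km$. Take the Reed--Solomon code of length $4m$ and dimension $2m$ over the field with $2^k$ elements. Expand every symbol into $k$ bits, and write the bits as $\pm1$. The resulting set $\cC\subset\Omega$ has $2^{n/2}$ elements and the following properties.
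\begin{itemize}
\item[C1.] Any $2m$ coordinates of a uniformly random $c\in\cC$ are independent and uniform.
\item[C2.] Distinct codewords are at distance greater than $2m$.
\item[C3.] Some map $\Omega\to\Omega$ with all coordinates in NC returns $c$ on every input within distance $m$ of $c\in\cC$. Consequently, the predicate $\dist(s,\cC)\le5m/8$ is in NC.
\item[C4.] The set $\cB=\{b\in\Omega:\dist(b,\cC)>m\}$ omits at most a fraction $2^{-n/4}$ of $\Omega$.
\end{itemize}
C1 and C2 hold because any $2m$ symbols determine a unique codeword. C3 holds because the Berlekamp--Welch decoder amounts to solving linear systems over a finite field, which can be done in NC \cite{BGH,Mul}. C4 holds because a Hamming ball of radius $m=o(n)$ has $2^{o(n)}$ points.

\paragraph{The function.} Set
$$\theta=\lceil n^{3/8}\rceil,\qquad\kappa=n^{-2/5},\qquad\Lambda=2n^3,\qquad\eta=n^{-4}.$$
Let $h$ be the function from M1, and let
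$$\sigma(s)=(1-2(-s)_+)_+^2-(1-2s_+)_+^2.$$
This is a smoothed sign: $\sigma(0)=0$, $\sigma(s)=\mathrm{sign}\,s$ for $|s|\ge1/2$, and $\sigma'(s)=4(1-2|s|)_+$. For $x\in\X$ and $c\in\cC$, define
$$
\begin{array}{ll}
q(x)=\sum_ih(x_i),&p(x)=(n-2\theta-q(x))_+,\\[4pt]
\Delta_c(x)={1\over2}\sum_i[1-c_i\sigma(x_i)],\quad&\Delta(x)=\min_{c\in\cC}\Delta_c(x),\\[4pt]
\multicolumn{2}{l}{\rho(x)=\big(1-{2\over m}\Delta(x)-p(x)^2\big)_+.}
\end{array}
$$
Thus $\Delta$ is a soft distance to the code, and $p$ is positive when $x$ is far from the vertices of the cube. Our function is
\begin{equation}\label{deff}
f(x)={\kappa\over2}\|x\|^2+\Lambda q(x)+{n^2\over2}p(x)^2-\rho(x)^2.
\end{equation}

\subsection{Main result}
\begin{theorem}\label{main}
For all large $k$, the function {\rm(\ref{deff})} is continuously differentiable, piecewise polynomial and $\kappa/2$-strongly convex on $\X$. Both $\max_\X|f|$ and the Lipschitz constant of $\nabla f$ are polynomial in $n$. Moreover:
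\begin{itemize}
\item[\rm(i)] $(\nabla f,\X)$ has a second order cone representation of polynomial size.
\item[\rm(ii)] Let $\Z\subset\bR^n\times\bR$ contain $(x,f(x)+1/4)$ for all $x\in\X$, and let $s\ge f(x)-1/4$ for all $(x,s)\in\Z$ with $x\in\X$. Then every semidefinite representation of $\Z$ has order at least $2^{n^{1/50}}$.
\end{itemize}
In particular, {\rm(ii)} applies to the epigraph of every function which differs from $f$ by at most $1/4$ on $\X$.
\end{theorem}

\paragraph{Discussion.} Let $\Y\subset\X$ be a nonempty convex compact set with an essentially strictly feasible representation, and let $g$ be a smooth convex function whose gradient field on $\Y$ is representable. By (i) and the calculus of \cite{JN}, the exact minimizer of $f+g$ on $\Y$ is found from one conic constraint. The size of this constraint is $n^{O(1)}$ plus a constant multiple of the sizes of the representations of $\Y$ and $\nabla g$. The same is true for VIs with fields $\nabla f+G$, where $G$ is monotone and representable. By (ii), no calculus of epigraphs can treat $f$ in this way, whatever semidefinite representable raw materials it starts from. Neither can the saddle point calculus of \cite[Section 3]{JN}, since it produces representations of sets $\Z$ as in (ii).

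We have not optimized the exponent $1/50$. Claim (i) bounds the size of a representation; we make no claim about the time needed to generate its coefficients.

\subsection{Representing the gradient field}
By C2, $\Delta_c+\Delta_{c'}\ge\dist(c,c')>2m$ for distinct codewords. Hence, when $\Delta(x)\le3m/4$, the minimum defining $\Delta(x)$ is attained at a unique codeword $c(x)$. Also,
$$\rho^2=\sum_{c\in\cC}\Big(1-{2\over m}\Delta_c-p^2\Big)_+^2,$$
with at most one nonzero term at each point. The claims on differentiability, piecewise polynomiality, range and Lipschitz constant follow. Differentiating, we get
\begin{equation}\label{grad}
\nabla f=\kappa x+(\Lambda-\mu)\nabla q-R,\qquad\mu=(n^2+4\rho)p,\qquad R_i={2\over m}\,\rho\,c_i(x)\sigma'(x_i),
\end{equation}
where $R=0$ when $\rho=0$. Note that $0\le\mu\le\Lambda$.

The heart of the proof is the following estimate, in which
$$W=\|x-y\|^2+(\delta p)^2.$$
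\begin{lemma}\label{key}
On $\X\times\X$ one has
$$(\delta(\rho p))^2\lec O(k^2\theta^2)\,W,\qquad\|\delta R\|^2\lec O(k^2\theta^3/m^2)\,W.$$
\end{lemma}
{\bf Proof.} {\bf 1$^o$.} Let $p(x)<1$. Then $\sum_i[1-h(x_i)]<2\theta+1$. All terms of this sum are nonnegative, and those of active coordinates exceed $1/2$. Thus $x$ has at most $5\theta$ active coordinates. Every rounding $s$ of $x$ therefore satisfies
\begin{equation}\label{round}
|\dist(s,c)-\Delta_c(x)|\le5\theta<m/8\qquad\forall c\in\cC.
\end{equation}
Since $R_i(x)=0$ for inactive $i$, and $\rho=0$ when $p\ge1$, we also have everywhere
\begin{equation}\label{size}
(\rho p)^2\le\rho^2,\qquad\|R\|^2\le O(\theta/m^2)\rho^2.
\end{equation}
Partition $\X$ into the sets
$$A_1=\{p<1,\ \Delta\le3m/4\},\quad A_2=\{p<1,\ \Delta>3m/4\},\quad A_3=\{p\ge1\},$$
and let $A_0=\{\rho>0\}\subset A_1$. Both left hand sides vanish when $x,y\notin A_0$. By R1 and symmetry, it suffices to treat the rectangles $A_1\times A_1$, $A_0\times A_2$ and $A_0\times A_3$.

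\noindent{\bf 2$^o$.} Consider $A_1\times A_1$. By (\ref{round}) and C3, the decoder returns $c(x)$ on every rounding of $x\in A_1$. So M3 gives
$$(\delta c_i)^2\lec O(\theta^2)W\qquad\forall i.$$
By R2--R4, the kernels $(\delta\sigma(x_i))^2$ and $(\delta\sigma'(x_i))^2$ are $\lec O(1)(x_i-y_i)^2$. Since $\Delta={n\over2}-{1\over2}\sum_ic_i(x)\sigma(x_i)$, R2 and R4 give
$$(\delta\Delta)^2\lec{n\over4}\sum_i\big(\delta[c_i(x)\sigma(x_i)]\big)^2\lec O(n^2\theta^2)W.$$
Recalling that $n/m=4k$ and $p<1$, we obtain from R2--R4 that $(\delta\rho)^2\lec O(k^2\theta^2)W$. By R4 this implies the first claim of the lemma, as well as
\begin{equation}\label{Ri}
(\delta R_i)^2\lec O(k^2\theta^2/m^2)W\qquad\forall i.
\end{equation}
To sum these bounds economically, let $a_i(x)$ be the indicator that coordinate $i$ is active, and let $w_i=a_i(x)+(1-a_i(x))a_i(y)$. Then $(\delta R_i)^2=w_i(\delta R_i)^2$. Each $w_i$ is a sum of products $\alpha(x)\beta(y)$ with nonnegative factors, and so is
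$$10\theta-\sum_iw_i=\Big[5\theta-\sum_ia_i(x)\Big]+\Big[5\theta-\sum_ia_i(y)\Big]+\sum_ia_i(x)a_i(y).$$
Multiplying (\ref{Ri}) by $w_i$ and summing over $i$, we get the second claim by R1.

\noindent{\bf 3$^o$.} On the two remaining rectangles $\rho(y)=0$ and $R(y)=0$. By (\ref{size}), it is enough to show that $\rho(x)^2\lec O(\theta^2)W$ there.

By (\ref{round}), the predicate $\dist(s,\cC)\le5m/8$ is true for all roundings of points of $A_0$, and false for all roundings of points of $A_2$. Applying M3 to $A_0\cup A_2$, we get $\rho(x)^2\lec1\lec O(\theta^2)W$ on $A_0\times A_2$.

On $A_0\times A_3$ we have $\rho(x)\le2(1-p(x))$, while
$$(\delta p)^2-(1-p(x))^2=2(1-p(x))(p(y)-1)+(p(y)-1)^2\gec0.$$
Hence $\rho(x)^2\lec4W$. \qed

\noindent{\bf Proof of Theorem \ref{main}(i).} Let $\lambda=\Lambda-\mu\ge0$. The definition of the Bregman distance gives
$$(x-y)^T\delta(\lambda\nabla q)=\lambda(x)D_q(y,x)+\lambda(y)D_q(x,y)-\delta\mu\,\delta q.$$
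The first two terms are $\gec0$ by M1 and R1. Next, let $\bar p=(q-n+2\theta)_+$. Then $\delta q=\delta\bar p-\delta p$ and $\mu\bar p\equiv0$, so that
$$-\delta\mu\,\delta q=\delta\mu\,\delta p+\mu(x)\bar p(y)+\mu(y)\bar p(x)\gec n^2(\delta p)^2+4\,\delta(\rho p)\,\delta p.$$
Combining this with (\ref{grad}) and R2, we obtain
$$
\begin{array}{rcl}
S_{\nabla f}&\gec&\kappa\|x-y\|^2+n^2(\delta p)^2+4\,\delta(\rho p)\,\delta p-(x-y)^T\delta R\\[4pt]
&\gec&{3\kappa\over4}\|x-y\|^2+{n^2\over2}(\delta p)^2-{8\over n^2}(\delta(\rho p))^2-{1\over\kappa}\|\delta R\|^2.
\end{array}
$$
By Lemma \ref{key}, the two subtracted terms are together $\lec\gamma W$, where
$$\gamma=O\big(k^2n^{-5/4}+k^4n^{-19/40}\big)=o(\kappa).$$
Thus $S_{\nabla f}\gec{\kappa\over2}\|x-y\|^2\gec0$. This proves strong convexity, and Proposition \ref{fact} yields (i). \qed

\subsection{The potential has no small representation}
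An {\sl erased codeword} is a pair $a=(c,I)$ with $c\in\cC$, $I\subset\{1,\dots,n\}$ and $|I|\le2\theta$. We associate with it the point $x^a\in\X$ obtained from $c$ by setting the coordinates in $I$ to zero. The following statement is proved in Appendix \ref{appB}.

\begin{proposition}\label{lower}
For every erased codeword $a$, let $\ell_a$ be an affine function with $|\ell_a|\le n^6$ on $\X$ and $\ell_a(x^a)\le-1/3$. Then every factorization of the array $\ell_a(b)$, $b\in\cB$, has order at least $2^{n^{1/45}/5}$.
\end{proposition}

\noindent{\bf Proof of Theorem \ref{main}(ii).} Let $\Z$ have a representation of order $r$, so that $\Z\cap(\X\times\bR)$ has one of order $r+2n$. The latter set contains the points $(x^a,f(x^a)+1/4)$. Since $f$ is convex, the affine functions
$$(x,s)\mapsto s+1/4-f(b)-\nabla f(b)^T(x-b),\qquad b\in\cB,$$
are nonnegative on it. By (F), the array $D_f(x^a,b)+1/2$ has a factorization of order $r+2n+1$.

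Let us compute this array. For $b\in\cB$ we have $p(b)=\rho(b)=0$, whence
$$f(b)=(\kappa/2+\Lambda)n,\qquad\nabla f(b)=(\kappa+\Lambda)b.$$
For $a=(c,I)$ we have
$$q(x^a)=n-|I|+\eta|I|/2,\qquad p(x^a)=0,\qquad\rho(x^a)=1-|I|/m.$$
Therefore
$$D_f(x^a,b)+{1\over2}=(\kappa+\Lambda)\sum_{i\notin I}(1-c_ib_i)+{(\kappa+\Lambda\eta)|I|\over2}-\Big(1-{|I|\over m}\Big)^2+{1\over2}.$$
Denote the right hand side by $\ell_a(b)$. It is affine in $b$ and is $O(n^4)$ on $\X$. At $b=x^a$ the sum vanishes. Since $\kappa\theta$, $\Lambda\eta\theta$ and $\theta/m$ tend to zero, $\ell_a(x^a)=-1/2+o(1)$. Proposition \ref{lower} gives $r+2n+1\ge2^{n^{1/45}/5}$, and (ii) follows. \qed

\subsection{Illustration: computability is not enough}
One might suspect that (i) merely reflects the fact that $\nabla f$ is easy to compute. This is not so. Let
$$f_0(x)=\|x\|^2-{1\over2n}\sum_{c\in\cC}(c^Tx-n+m)_+^2,\qquad x\in\X.$$
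By C2, at most one term of the sum is nonzero, and by C3 it is found by decoding the signs of $x$. Thus $f_0$ is easy to compute, and it is $1$-strongly convex with $2$-Lipschitz gradient. Nevertheless, {\sl every semidefinite representation of $(\nabla f_0,\X)$ has order at least $2^{n^{1/50}}$.}

Indeed, let $\gamma=m/(4n)$, $a=(c,I)$ and $b\in\cB$. Then $S_{\nabla f_0}(x^a,(1-\gamma)b)$ equals
$$\ell_a(b):=2\big[\|x^a\|^2+(1-\gamma)^2n-2(1-\gamma)b^Tx^a\big]-{m-|I|\over n}\,c^T\big(x^a-(1-\gamma)b\big).$$
We have $\ell_a(x^a)\le2\gamma^2n+4\theta-(1-o(1))\gamma m=-(1/8-o(1))m^2/n$. It remains to apply Propositions \ref{fact} and \ref{lower}.

\appendix
\section{Derivations for Section \ref{calc}}\label{appA}
\subsection{Verification of calculus rules}
R1 is immediate from the definition, since the constant $1$ is a difference. For R2, note that differences form a linear space, and write the form as a sum of squares. R3 follows from the identity
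$$(\delta g)^2=(\delta(g_+))^2+(\delta(g_-))^2+2g_+(x)g_-(y)+2g_-(x)g_+(y),\qquad g_-=(-g)_+.$$
For R4, observe that when $|u|\le1$, R1 gives
$$4(\delta u)^2-(\delta(u^2))^2=\big[(1-u(x))+(1-u(y))\big]\big[(1+u(x))+(1+u(y))\big](\delta u)^2\gec0.$$
Now write $gh=u^2-v^2$ with $u=(g+h)/2$ and $v=(g-h)/2$. By R2,
$$(\delta(gh))^2\lec8(\delta u)^2+8(\delta v)^2=4(\delta g)^2+4(\delta h)^2.$$

\subsection{Verification of raw materials}
\paragraph{M1.} We have $h(s)=sh'(s)+\eta(1-h'(s)^2)/2$ and $|h'|\le1$. It follows that
$$D_h(x,y)={\eta\over2}(\delta h')^2+(x-\eta)_+(1-h'(y))+(-x-\eta)_+(1+h'(y)).$$

\paragraph{M2.} For logarithmic depth, this follows from the Karchmer--Wigderson protocol \cite{KW}, as in \cite{Hru}. For larger depth that protocol has too many outcomes. To make the costs of the layers add rather than multiply, we encode each layer by its low degree extension, as in \cite{GKR}. For a map $\psi$ on $\Omega$, let $[\psi]$ be the kernel equal to $1$ when $\psi(x)\ne\psi(y)$ and to $0$ otherwise.

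\noindent{\bf 1$^o$.} Arrange the circuit in layers $v^0,\dots,v^T$ of polynomial width $w\ge n$, where $T=(\log n)^{O(1)}$. Here $v^0$ is the input padded with constants, every bit of $v^j$ depends on at most two bits of $v^{j-1}$, and $\Phi$ is a bit of $v^T$.

Let $d=\lceil\sqrt{\log n}\,\rceil$, and let $\nu=O(\log n/\log\log n)$ be the least integer with $d^\nu\ge w$. Take a field $\bF$ of characteristic two with
$$2d\nu(T+1)\le|\bF|\le4d\nu(T+1).$$
Then $|\bF|^\nu$ and $|\bF|^d$ are polynomial in $n$. Fix $H\subset\bF$ with $|H|=d$. Regard $v^j$, padded with zeros, as a function $H^\nu\to\{0,1\}\subset\bF$, and extend it to a polynomial $\tilde v^j$ on $\bF^\nu$ of degree less than $d$ in each variable. For $z\in\bF^\nu$, the value $\tilde v^j(z)$ is a function of the input. Set
$$\omega=1-d/|\bF|,\qquad K_j=|\bF|^{-\nu}\sum_{z\in\bF^\nu}[\tilde v^j(z)]\gec0.$$

\noindent{\bf 2$^o$.} Let $L$ be an axis-parallel line in $\bF^\nu$, and let $z\in L$. Distinct univariate polynomials of degree less than $d$ agree at fewer than $d$ points, so
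$$\omega[\tilde v^j(z)]\le|\bF|^{-1}\sum_{z'\in L}[\tilde v^j(z')].$$
Both sides depend only on the restrictions to $L$ of the two polynomials, and a restriction takes at most $|\bF|^d$ values. By R1, the inequality is certified. Applying it along the $\nu$ coordinate directions in turn involves at most $\nu|\bF|^\nu$ lines, and yields
\begin{equation}\label{lines}
\omega^\nu[\beta]\lec K_j\qquad\hbox{for every bit $\beta$ of $v^j$}.
\end{equation}

\noindent{\bf 3$^o$.} Fix $j\ge1$ and $z$. Partition $\Omega\times\Omega$ according to the values of $\tilde v^j(z)$ at $x$ and at $y$. If these values differ, they differ in some coordinate over the two-element field, and this coordinate is a parity of bits of $v^j$. Split these bits into two halves, and refine the partition by the parities of the first half at $x$ and at $y$. This identifies a half whose parity differs.

After $\lceil\log_2w\rceil$ such steps we have identified a bit of $v^j$ which differs. Refining by the values of its two inputs, we identify a bit $\beta$ of $v^{j-1}$ which differs. We have obtained polynomially many rectangles, on each of which $[\tilde v^j(z)]$ is either zero or equal to $[\beta]$ for a fixed bit $\beta$ of $v^{j-1}$. Using (\ref{lines}) on each rectangle and averaging over $z$, we get
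$$\omega^\nu K_j\lec K_{j-1}.$$
The length of this certificate is bounded by a polynomial independent of $j$. The same bisection, stopped at a bit of $v^0$, gives $K_0\lec\dist$.

Adding these inequalities, with appropriate weights, to (\ref{lines}) for $\beta=\Phi$, we obtain $\omega^{\nu(T+1)}[\Phi]\lec\dist$. By the choice of $\bF$, $\omega^{\nu(T+1)}\ge1/2$.

\paragraph{M3.} Let $\gamma=1/(12\theta)$, and choose $6\theta$ disjoint open intervals of length $2\gamma$ in $(-1/2,1/2)$. For every $x\in A$, one of them contains no coordinate of $x$. By R1, we may assume that this interval is the same for all first arguments $x$. Let $\tau$ be its midpoint.

Define $s_i(z)=1$ when $z_i\ge\tau$, and $s_i(z)=-1$ otherwise. Then $s(z)$ is a rounding of $z$. On the rectangle where $s_i(x)=1$ and $s_i(y)=-1$, the difference
$$u=(x_i-\tau-\gamma)+(\tau-y_i)$$
is a sum of a nonnegative function of $x$ and a nonnegative function of $y$. Hence $(x_i-y_i)^2-\gamma^2=u^2+2\gamma u\gec0$. The opposite case is similar. Summing over $i$, we get
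$$\gamma^2\,\dist(s(x),s(y))\lec\|x-y\|^2.$$
It remains to apply M2 to $s(x)$ and $s(y)$.

\section{Proof of Proposition \ref{lower}}\label{appB}
The plan is to show that averaging over a few random coordinates turns a bounded positive semidefinite function on $\Omega$ into, nearly, a positive semidefinite polynomial of low degree. By C1, such an approximation remains valid on $\cC$.

Norms $\|\cdot\|_p$ refer to the uniform distribution on $\Omega$. Let $A_I$ be the operator averaging a function over the coordinates in $I$. Let $T_\zeta$ multiply every monomial of degree $j$ by $\zeta^j$. Set
$$N=\lceil n^{1/45}\rceil,\qquad\epsilon={\theta\over nN},\qquad d=m/2.$$
A {\sl random set} includes each index independently with probability $\epsilon$.

\subsection{Approximation after erasure}
We use the case $p=4/3$ of a theorem of Eskenazis and Ivanisvili \cite[Theorem 11]{EI}: if $w$ has no monomials of degree less than $d$ and $0<\zeta<1$, then
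\begin{equation}\label{EI}
\|T_\zeta w\|_{4/3}\le\left({1-\xi^{3/2}\over1+\xi^{3/2}}\right)^d\|w\|_{4/3},\qquad\xi={1-\zeta\over1+\zeta}.
\end{equation}

\begin{lemma}\label{approx}
Let $u:\Omega\to[-1,1]$, and let $I$ be a random set. There are polynomials $\pi_I$ of degree less than $d$ with $\big(\bE\|A_Iu-\pi_I\|_4^4\big)^{1/4}\le2^{-N}$.
\end{lemma}
{\bf Proof.} Let $\zeta=(1-\epsilon)^{1/4}$ and $v_I=T_{1/\zeta}A_Iu$. For a function $u=\alpha+\beta s$ of one variable,
$$\bE\|v_I\|_4^4=\alpha^4+6\zeta^2\alpha^2\beta^2+\beta^4\le\|u\|_4^4.$$
Applying this to one coordinate at a time, we get $\bE\|v_I\|_4^4\le\|u\|_4^4\le1$ in general.

By duality, the $L_4$-distance from $A_Iu=T_\zeta v_I$ to the polynomials of degree less than $d$ is the maximum of $\langle v_I,T_\zeta w\rangle$ over all $w$ as in (\ref{EI}) with $\|w\|_{4/3}\le1$. Since $\xi\ge\epsilon/8$, this distance is at most $\exp\{-d\epsilon^{3/2}/12\}\|v_I\|_4$. Finally, $d\epsilon^{3/2}\ge n^{7/240}/O(k)\ge12N$ for large $n$. \qed

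\begin{lemma}\label{peel}
Let $G$ be a function on $\Omega$ whose values are $r\times r$ matrices with $0\preceq G\preceq\Id$. Let $I$ be the union of independent random sets $I_1,\dots,I_N$. Then there is a matrix polynomial $Q$ of degree at most $m$, depending on $I_1,\dots,I_N$ and positive semidefinite on $\Omega$, such that every entry $e$ of $A_IG-Q$ satisfies
$$\big(\bE\|e\|_2^2\big)^{1/2}\le4rN2^{-N}.$$
\end{lemma}
{\bf Proof.} Set $G_0=G$ and
$$H_j=A_{I_j}\big(G_{j-1}^{1/2}\big),\qquad G_j=A_{I_j}G_{j-1}-H_j^2.$$
Thus $G_j$ is the conditional variance of $G_{j-1}^{1/2}$, and in particular $G_j\succeq0$. If $G_{j-1}\preceq4\lambda^2\Id$ with $\lambda>0$, then
$$G_j=A_{I_j}\big[(G_{j-1}^{1/2}-\lambda\Id)^2\big]-(H_j-\lambda\Id)^2\preceq\lambda^2\Id.$$
Hence $0\preceq G_j\preceq4^{-j}\Id$. Since $A_IA_{I_j}=A_I$, telescoping gives
$$A_IG=\sum_{j=1}^NA_I(H_j^2)+A_IG_N.$$

The function $G_{j-1}$ is determined by $I_1,\dots,I_{j-1}$ and so is independent of $I_j$. The entries of its square root lie in $[-1,1]$. Applying Lemma \ref{approx} entrywise, we get symmetric matrix polynomials $\hat H_j$ of degree less than $d$ such that the entries of $H_j-\hat H_j$ have $L_4$-norm at most $2^{-N}$. Here and in the next sentence, norms are taken jointly over the sets and the point of $\Omega$. By the Cauchy inequality, the entries of
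$$H_j^2-\hat H_j^2=(H_j-\hat H_j)H_j+\hat H_j(H_j-\hat H_j)$$
have $L_2$-norm at most $3r2^{-N}$. It remains to take $Q=\sum_jA_I(\hat H_j^2)$. \qed

\subsection{Completing the proof}
{\bf 1$^o$.} Let $\ell_a(b)=\Tr(P_aQ_b)$ be a factorization of order $r$. We first rescale it (cf.\ \cite{BDP}). Restrict all matrices to the span of the ranges of the $Q_b$. Choose a matrix of largest determinant in the convex hull of the $Q_b$, and make it the identity by a congruence, applying the inverse congruence to the $P_a$. Maximality of the determinant implies $\Tr\,Q_b\le r$. Moreover, $\Tr\,P_a$ is now a convex combination of the values $\ell_a(b)$, so it is at most $n^6$.

Put $G(b)=Q_b/r$ on $\cB$, and $G=0$ outside $\cB$. Replace $P_a$ by $rP_a$, and set $P_a=0$, $\ell_a=0$ for pairs $a=(c,I)$ with $|I|>2\theta$. Then
$$0\preceq G\preceq\Id,\qquad\Tr\,P_a\le rn^6,\qquad\Tr(P_aG(b))=\ell_a(b)1_\cB(b)\quad\forall b\in\Omega.$$

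\noindent{\bf 2$^o$.} Let $\Pi$ be the orthogonal projector onto polynomials of degree at most $m$, and let $c$ be uniform on $\cC$. By C1, for every function $u$ on $\Omega$,
\begin{equation}\label{transfer}
\bE_c|(\Pi u)(c)|\le\big(\bE_c[(\Pi u)(c)]^2\big)^{1/2}=\|\Pi u\|_2\le\|u\|_2.
\end{equation}
Draw $I$ as in Lemma \ref{peel}, independently of $c$. Let $a=(c,I)$, and consider
$$J=\bE\,\Tr\big(P_a\,(\Pi A_IG)(c)\big).$$
The polynomial $Q$ of Lemma \ref{peel} satisfies $\Pi Q=Q$ and $\Tr(P_aQ(c))\ge0$. Applying (\ref{transfer}) to the $r^2$ entries of $A_IG-Q$, we get
\begin{equation}\label{Jlow}
J\ge-4r^4n^6N2^{-N}.
\end{equation}

\noindent{\bf 3$^o$.} On the other hand, $J=\bE\,[\Pi A_I(\ell_a1_\cB)](c)$. Since $\ell_a$ is affine, $(\Pi A_I\ell_a)(c)=\ell_a(x^a)$. Further, $\bE|I|\le\theta$, so that $|I|\le2\theta$ with probability at least $1/2$. Hence $\bE\,\ell_a(x^a)\le-1/6$.

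To account for the factor $1_\cB$, write $\ell_a(b)=\sum_{i=0}^n\ell_{a,i}b_i$ with $b_0=1$ and $|\ell_{a,i}|\le n^6$. By C4, each of the functions $b_i(1-1_\cB(b))$ has $L_2$-norm at most $2^{-n/8}$. Applying (\ref{transfer}) to their images under $A_I$, we obtain
$$J\le-1/6+(n+1)n^62^{-n/8}\le-1/7.$$
Together with (\ref{Jlow}), this gives $r^4\ge2^N/(28n^6N)$, whence $r\ge2^{N/5}$ for large $n$. \qed

\end{document}
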